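\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pb}{\mathcal{P}_\beta}
\newcommand{\Qb}{\mathcal{Q}_\beta}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof.}}{~\rule[-1pt]{6pt}{6pt}\bigskip}

\title{Exact Sparse Eigenvalues of Gaussian Matrices via Linear Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis on Gaussian data is a standard benchmark, but only bounds on its optimal value have been available when the sample size and the sparsity are proportional to the dimension. We determine the limits of both the largest and the smallest sparse eigenvalue in this regime, that is, the exact restricted isometry constants of Gaussian matrices. The limits are variational formulas of Parisi type. They follow from a sharp form of Gordon's inequalities, valid for every family of compact subsets of spheres that is closed under products, in which the feasible set enters only through the maximization of linear functions. As consequences, the constrained and penalized versions of sparse PCA have no asymptotic duality gap on Gaussian data, and we identify the threshold for uniform sparse recovery by $l_1$ minimization.
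\end{abstract}

\section{Introduction}
Let $B$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries and let $A=B^TB$. We study the sparse eigenvalues
\begin{equation}\label{eq:spca}
\Lambda_k^+=\max\{x^TAx:\|x\|_2=1,\ \|x\|_0\le k\},\qquad
\Lambda_k^-=\min\{x^TAx:\|x\|_2=1,\ \|x\|_0\le k\}
\end{equation}
when $m/n\to\alpha\in(0,\infty)$ and $k/n\to\rho\in(0,1)$.

The first problem is $l_0$-constrained Principal Component Analysis (PCA) on pure noise. Luss and Teboulle \cite[Section 6.1]{LT} used it to compare their conditional gradient algorithm with other methods. They found the optimum by enumeration for $n=10$, and noted that for larger $n$ they could not tell how far from optimal any of the methods was. The numbers $\Lambda_k^+-1$ and $1-\Lambda_k^-$ are also the upper and lower restricted isometry constants of $B$, on which many guarantees in compressed sensing depend.

The algorithms of \cite{LT} rest on the fact that a linear function is easy to maximize over the feasible set of (\ref{eq:spca}). We show that on Gaussian data this linear problem determines the limiting values of both quadratic problems. The paper has three main results:
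\begin{itemize}
\item Exact limits for the maximum and the minimum of $\|Bx\|_2$ over a general class of nonconvex sets, expressed through their support functions (Theorem \ref{thm:main}).
\item Formulas for the limits of $\Lambda_k^+$ and $\Lambda_k^-$ that involve only a recursion on functions of one variable (Theorem \ref{thm:sparse}).
\item The absence of an asymptotic duality gap between $l_0$-constrained and $l_0$-penalized PCA on Gaussian data (Corollary \ref{cor:gap}).
\end{itemize}
These are statements about optimal values. We do not claim that an efficient algorithm attains them, and we give no rate of convergence.

\subsection{Literature}
In the proportional regime, bounds on $\Lambda_k^\pm$ were obtained by Cand\`es and Tao \cite{CT} and improved by Blanchard, Cartis and Tanner \cite{BCT} and by Bah and Tanner \cite{BT}. All three use union bounds over supports. Stojnic \cite{St13} derived bounds from Gaussian comparison inequalities, and Sakata and Kabashima \cite{SK} gave a replica symmetric calculation. Limit theorems for $k$ much smaller than $n$ appear in \cite{CJL}; see also \cite{DJPY}. To our knowledge, neither the values nor the existence of the limits in the proportional regime had been established.

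For a general set, Gordon's inequalities \cite{Go} bound the two extreme values in terms of the Gaussian width. They are tight under convexity assumptions \cite{TOH}, which fail for (\ref{eq:spca}). Formulas with replica symmetry breaking have been proposed in the nonconvex case. Montanari and Zhou \cite{MZ} conjectured one for sums of functions of Gaussian projections, a class that contains the reformulation of $l_0$-penalized PCA in \cite[Section 5.3]{LT}. Stojnic's fully lifted duality \cite{St23} describes such values by stationarity conditions along an interpolation.

Our proof uses the mathematical theory of spin glasses: Guerra's interpolation \cite{Gu}, the cavity scheme of Aizenman, Sims and Starr \cite{ASS}, cavity computations in the rows as in Talagrand's work on the perceptron \cite{Ta}, and Panchenko's ultrametricity theorem \cite{Pa}. Maximizing $\|Bx\|_2$ is a bipartite spin glass problem, so the convexity assumption behind the usual Parisi formula does not hold. For such models Mourrat \cite{Mo} proved a one-sided bound, and Chen and Mourrat \cite{CM} related the limit to critical points of a functional. Chen, Issa and Mourrat \cite{CIM} closed the gap for centered $\pm1$ spins through a convexity property of the single-spin functional.

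The strategy of matching a one-sided bound with a cavity critical point is taken from \cite{CIM}. Two points let it work here. The required convexity is needed only on the side of the rows of $B$, where it follows from an explicit identity (Lemma \ref{lem:dual}), so nothing of the kind is asked of the sparse vectors. The same identity with one sign reversed treats the minimum, which is a min-max problem. The functional $J_+$ below is the zero temperature form of the Crisanti--Sommers entropy \cite{CS}, and our use of multipliers follows \cite{Pa18}.

\subsection{Outline}
Section \ref{s:form} formulates the problems and states the results. Section \ref{s:tools} recalls the facts we use from spin glass theory and proves the lemmas that are needed later. Section \ref{s:bounds} gives an upper and a lower bound for a smoothed problem. Section \ref{s:proofs} shows that they match and specializes them to sparse PCA. Section \ref{s:end} applies the general theorem to related problems.

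\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the operator norm, $t_+=\max(t,0)$, and $S_n=\{x\in\reals^n:\|x\|^2=n\}$. The support function of a compact set $C$ is $\sigma_C(h)=\max_{x\in C}h^Tx$. The operator $T_k$ keeps $k$ entries of largest magnitude and sets the others to zero. The matrix $G=\sqrt m\,B$ has standard Gaussian entries, and $g$ is a standard Gaussian vector. A sign $\eps\in\{+,-\}$ is identified with $\pm1$. Brackets $\langle\cdot\rangle$ denote the average over independent samples $x^1,x^2,\ldots$, called replicas, from a random probability measure. The letter $L$ denotes constants that do not depend on $n$.

\section{Problem Formulations and Main Results}\label{s:form}
\subsection{The General Model}
A family of nonempty compact sets $C_n\subseteq S_n$, defined for all large $n$, is called \emph{admissible} if $C_n\times C_{n'}\subseteq C_{n+n'}$. We consider
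\[
X_n^+=\frac1n\max_{x\in C_n}\|Gx\|,\qquad X_n^-=\frac1n\min_{x\in C_n}\|Gx\|.
\]
Their limits are described by a nonlinear Gaussian average.

\begin{definition}
A \emph{path} $q=(\gamma_l,t_l)_{l\le r}$ consists of numbers $0<\gamma_1<\cdots<\gamma_r$ and $0=t_0\le t_1\le\cdots\le t_r$ with $t_r>0$. Its \emph{length} is $|q|=t_r$. For $f:\reals^d\to\reals$ put $f_r=f$,
\begin{equation}\label{eq:rec}
f_{l-1}(h)=\frac1{\gamma_l}\log\E\exp\Big(\gamma_lf_l\big(h+\sqrt{t_l-t_{l-1}}\,g\big)\Big),\qquad \R_qf=f_0(0).
\end{equation}
Let $\chi_q$ be the continuous function on $[0,|q|]$ that has slope $-\gamma_l$ on $[t_{l-1},t_l]$ and vanishes at $|q|$.
\end{definition}
For a path $p$ and a sign $\eps$ define
\[
I_\eps(p,c)=\int_0^{|p|}\frac{dt}{c+\eps\chi_p(t)},\qquad
J_\eps(p)=\frac12\inf_c\{c+\alpha I_\eps(p,c)\},\qquad
W(p)=\lim_{n\to\infty}\frac1n\R_p\sigma_{C_n}.
\]
Here $I_\eps(p,c)=+\infty$ unless the denominator is positive on the closed interval. The limit $W(p)$ exists by Lemma \ref{lem:rec}(d).

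\begin{theorem}\label{thm:main}
Let $(C_n)$ be admissible and let $m/n\to\alpha\in(0,\infty)$. Then, in probability,
\[
X_n^+\to V_+:=\inf_{|p|=1}\{J_+(p)+W(p)\},\qquad
X_n^-\to V_-:=\sup_{|p|=1}\big(J_-(p)-W(p)\big)_+ .
\]
\end{theorem}
Each path thus gives an asymptotic bound, and these bounds come arbitrarily close to the true value. The choice $r=1$, $\gamma_1\to0$ gives Gordon's bounds $\sqrt\alpha\pm\lim_n\E\sigma_{C_n}(g)/n$.

\subsection{The Sparse Model}
The sets $C_n=\{x\in S_n:\|x\|_0\le\rho n\}$ are admissible, and for them $W$ reduces to a one-dimensional recursion.

\begin{theorem}\label{thm:sparse}
Let $m/n\to\alpha\in(0,\infty)$ and $k/n\to\rho\in(0,1)$. Then $\Lambda_k^\pm\to\lambda_\pm(\alpha,\rho):=V_\pm^2/\alpha$ in probability, where $V_\pm$ are as in Theorem \ref{thm:main} with
\begin{equation}\label{eq:W}
W(p)=\min_{b>\chi_p(0),\ \nu\ge0}\Big\{\frac b2+\rho\nu+\R_p\Big[\Big(\frac{h^2}{2b}-\nu\Big)_+\Big]\Big\},\qquad h\in\reals .
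\end{equation}
In particular,
\begin{equation}\label{eq:lam}
\lambda_+(\alpha,\rho)=\inf\ \frac{1+c}{\alpha}\Big\{\rho s+2\R_p\big[\tfrac12(h^2-s)_+\big]+\alpha\int_0^1\frac{dt}{c+\chi_p(t)}\Big\},
\end{equation}
where the infimum is over $c>0$, $s\ge0$ and paths with $|p|=1$ and $\chi_p(0)<1$.
\end{theorem}

\begin{corollary}\label{cor:gap}
The function $\lambda_+(\alpha,\cdot)$ is concave. If $\Pi(s)=\max\{x^TAx-s\|x\|_0/n:\|x\|\le1\}$ is the value of $l_0$-penalized PCA, then $\inf_{s\ge0}\{\Pi(s)+sk/n\}-\Lambda_k^+\to0$ in probability.
\end{corollary}

\section{A Toolbox}\label{s:tools}
We identify a path with the step function $q(v)=t_l$ for $\gamma_l\le v<\gamma_{l+1}$, where $\gamma_0=0$ and $\gamma_{r+1}=\infty$. Inserting a step with $t_l=t_{l-1}$ changes nothing, so any two paths can be written with the same $\gamma_l$. For $p=(\gamma_l,s_l)$ and $q=(\gamma_l,t_l)$ with $|q|=1$, put
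\[
K(p,q)=\frac12\int_0^\infty\big(|p|-p(v)q(v)\big)\,dv=\frac12\sum_{l=1}^r\gamma_l(s_lt_l-s_{l-1}t_{l-1}).
\]
Fix $\beta\ge1$. Let $\Pb$ be the set of paths with $\gamma_r<\beta$, let $\Qb=\{q\in\Pb:|q|=1\}$, and let $\mathbf v$ be uniform on $[0,\beta]$.

We apply $\R_q$ only to Lipschitz functions and to bounded perturbations of the quadratics in Lemma \ref{lem:quad}, so all integrals in (\ref{eq:rec}) converge. The \emph{chain of $f$} starts at $h_0=0$. Given $h_{l-1}$, its next state $h_l$ has density $\exp\gamma_l(f_l(h_l)-f_{l-1}(h_{l-1}))$ with respect to $N(h_{l-1},(t_l-t_{l-1})I)$. We write $\E_f$ for its expectation. We write $\E_f^l$ for the expectation over the endpoints $(h,h')$ of two copies that coincide up to step $l$ and then move independently.

\subsection{Background}
For $q\in\Pb$ let $(\pi_\omega)_{\omega\in\mathbf N^r}$ be the weights of the Ruelle probability cascade with parameters $\gamma_1/\beta<\cdots<\gamma_r/\beta$. Let $\omega\wedge\omega'$ be the length of the common prefix. The \emph{field of $q$} is an independent centered Gaussian field $h(\omega)\in\reals^d$ with covariance $t_{\omega\wedge\omega'}I$. The following facts hold when $f$ is Lipschitz or a concave quadratic; see \cite[Section 2.3 and Chapter 4]{Pa} and \cite{PT}.
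\begin{itemize}
\item[(F1)] The variable $\beta^{-1}\log\sum_\omega\pi_\omega e^{\beta f(h(\omega))}$ has mean $\R_qf$. Its variance is bounded by a constant that depends only on $\beta$ and the $\gamma_l$. (For the unnormalized weights, the sum has the law of $e^{\beta\R_qf}$ times their total, and this total is a positive stable variable.)
\item[(F2)] Sample $\omega^1,\omega^2$ with probabilities proportional to $\pi_\omega e^{\beta f(h(\omega))}$, and average over all randomness. The law of $\omega^1\wedge\omega^2$ does not depend on $f$, and $t_{\omega^1\wedge\omega^2}$ is distributed as $q(\mathbf v)$. Given $\omega^1\wedge\omega^2=l$, the pair $(h(\omega^1),h(\omega^2))$ has the law of $(h,h')$ under $\E_f^l$.
\end{itemize}

Next let $\Sigma_n\subset S_n$ be finite, and write $R_{ij}=(x^i)^Tx^j/n$ for the overlaps of replicas. Let $g_e$, $e\ge1$, be independent centered Gaussian fields on $\Sigma_n$ with covariance $(x^Tx'/n)^e$. For $\vartheta\in[0,3]^{\mathbf N}$ put
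\[
Z(x)=n^{3/8}\sum_{e\ge1}2^{-e}\vartheta_eg_e(x).
\]
Given a random function $\mathcal H$ independent of $Z$, consider the Gibbs measure proportional to $e^{\mathcal H+Z}$. By Jensen's inequality, $Z$ changes $\E\log\sum_xe^{\mathcal H(x)}$ by $O(n^{3/4})$. Let $\delta(\vartheta)$ be the sum, with fixed positive summable weights, of the errors in the Ghirlanda--Guerra identities,
\[
\Big|\E\langle\phi R_{1,i+1}^e\rangle-\frac1i\E\langle\phi\rangle\E\langle R_{12}^e\rangle-\frac1i\sum_{j=2}^i\E\langle\phi R_{1j}^e\rangle\Big|,
\]
over $e\ge1$, $i\ge2$ and monomials $\phi$ in the overlaps of $i$ replicas. Let $\E_\vartheta$ denote the average over independent $\vartheta_e$ uniform on $[1,2]$.
\begin{itemize}
\item[(F3)] If $\log\sum_xe^{\mathcal H(x)+Z(x)}$ has variance $O(n)$ uniformly in $\vartheta$, then $\E_\vartheta\delta\to0$. This is \cite[Theorem 3.2]{Pa}, whose proof uses only that all configurations have the same norm.
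\item[(F4)] Suppose that $\delta\to0$ along a sequence of Gibbs measures whose overlap arrays converge in law. Then the limit of $R_{12}$ is supported on $[0,1]$. If $q_i\in\Qb$ and $q_i(\mathbf v)$ converges in law to it, then the overlap arrays $(t_{\omega^j\wedge\omega^{j'}})_{j,j'}$ of the cascades of $q_i$ converge in law to the limit array \cite[Section 2.4]{Pa}.
\end{itemize}
Such paths $q_i$ always exist, because the laws of $q(\mathbf v)$, $q\in\Qb$, are weakly dense among the laws on $[0,1]$.

We pass from (F3) to (F4) by the usual \emph{selection argument}. If $D$ is a bounded function of the parameters and $\delta$ has average $\bar\delta\to0$, then the set $\{\delta\le\bar\delta^{1/2}\}$ has measure $1-o(1)$. It therefore contains a point where $D$ is at least its average minus $o(1)$, and a point where $D$ is at most its average plus $o(1)$.

We also need a version of a standard continuity lemma.

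\begin{lemma}\label{lem:cont}
Consider a sequence of random probability measures, together with random functions $w(x)>0$, $Y(x)\ge0$ and $\phi(x,x')$ such that $|\phi(x,x')|\le L(1+Y(x)+Y(x'))^L$. Assume that every moment of $w$, $\log w$ and $e^Y$ under $\E\langle\cdot\rangle$ is eventually bounded. Then so is every moment of
\[
\log\langle w\rangle\qquad\mbox{and}\qquad\langle\phi(x^1,x^2)w(x^1)w(x^2)\rangle/\langle w\rangle^2 .
\]
If the array $(w(x^i),\phi(x^i,x^j))_{i\ne j}$ converges in law, then the expectations of these two variables converge, and their limits depend only on the limit law.
\end{lemma}
\begin{proof}
For the first variable use $\langle\log w\rangle\le\log\langle w\rangle\le\langle w\rangle$. For the second, let $\langle\cdot\rangle_w$ be the measure reweighted by $w$. The function $t\mapsto\log^j(e^j+t)$ is concave on $t\ge0$, so $\langle Y^j\rangle_w\le\log^j(e^j+\langle e^Y\rangle_w)$. Also $\log\langle e^Y\rangle_w\le\langle e^Yw\rangle-\langle\log w\rangle$. This proves the moment bounds.

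The averages $\langle w\rangle$ and $\langle\phi\,w(x^1)w(x^2)\rangle$ differ by $O(j^{-1/2})$ in $L^2$ from their empirical versions over $j$ disjoint pairs of replicas. Hence they converge jointly in law, to a limit determined by the limit array. The limit of $\langle w\rangle$ is positive because $\log\langle w\rangle$ is tight. The moment bounds now give convergence of the expectations.
\end{proof}

\subsection{Properties of the Recursion}
By (\ref{eq:rec}), $\R_q$ is monotone and convex in $f$, commutes with adding constants, and is additive on functions of disjoint groups of variables. The chain of such a sum is the product of the chains.

\begin{lemma}\label{lem:rec}
(a) $\R_qf'\ge\R_qf+\E_f(f'-f)(h_r)$. If $f'\ge f$, then the relative entropy of the chain of $f$ with respect to the chain of $f'$ is at most $\gamma_r(\R_qf'-\R_qf)$.\\
(b) If $f$ is $\ell$-Lipschitz, then $0\le\R_qf-\E f(\sqrt{|q|}\,g)\le\gamma_r|q|\ell^2/2$.\\
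(c) Let $f:\reals^n\to\reals$ be $\sqrt n$-Lipschitz, let $p,p'\in\Pb$ and $\tau=|p'|-|p|\ge0$. Then
\[
\frac1n|\R_pf-\R_{p'}f|\le\frac12\int_0^\beta|p(v)-p'(v)|\,dv+\frac{\beta\tau}2+\sqrt\tau .
\]
(d) The limit $W(p)$ exists. The convergence is uniform over paths in $\Pb$ of bounded length, and $|W(p)-W(p')|$ obeys the bound in (c).
\end{lemma}
\begin{proof}
(a) Put $D_l=(f'_l-f_l)(h_l)$. Then $D_{l-1}=\gamma_l^{-1}\log\E_f[e^{\gamma_lD_l}\,|\,h_{l-1}]$, so $\E_fD_l$ is nonincreasing in $l$ by Jensen's inequality. This is the first claim. The relative entropy equals $\sum_l\gamma_l(\E_fD_{l-1}-\E_fD_l)$, which is at most $\gamma_rD_0$ when $D_r\ge0$.

(b) The recursion is nondecreasing in each $\gamma_l$. Let all of them tend to $0$ for the lower bound. For the upper bound replace all of them by $\gamma_r$ and use Gaussian concentration.

(c) We may assume that $f$ is smooth. Suppose first that $\tau=0$, and interpolate linearly between the covariances of the two fields in (F1). By Gaussian integration by parts, the derivative is
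\[
-\frac\beta2\E\big\langle(s'_{\omega^1\wedge\omega^2}-s_{\omega^1\wedge\omega^2})\,\nabla f(h(\omega^1))^T\nabla f(h(\omega^2))\big\rangle,
\]
and (F2) gives the bound. If $\tau>0$, first replace $p'$ by $\min(p',|p|)$. This removes a final part of length $\tau$ from the recursion. By (b), applied to the translates of $f$, the value changes by at most $n(\sqrt\tau+\beta\tau/2)$.

(d) Admissibility gives $\sigma_{C_{n+n'}}(h,h')\ge\sigma_{C_n}(h)+\sigma_{C_{n'}}(h')$. So $\R_p\sigma_{C_n}$ is superadditive, and it is $O(n)$ by (b). Fekete's lemma gives the limit. By (c) the functions $p\mapsto n^{-1}\R_p\sigma_{C_n}$ are uniformly equicontinuous on a totally bounded set, so they converge uniformly.
\end{proof}

\subsection{Quadratic Functions}
Let $I_{-\eps}(q,b)<\infty$, and write $b(t)=b-\eps\chi_q(t)$ and $b_l=b(t_l)$.

\begin{lemma}\label{lem:quad}
For $f(h)=\eps h^2/(2b)$ on $\reals$ we have $\R_qf=\frac\eps2I_{-\eps}(q,b)$. Under the chain of $f$, the sequence $h_l/b_l$ has independent centered Gaussian increments, and its variance at step $l$ is $\int_0^{t_l}b(t)^{-2}dt$.
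\end{lemma}
\begin{proof}
We have $b_{l-1}=b_l-\eps\gamma_l(t_l-t_{l-1})$. Completing the square gives, by backward induction,
\[
f_l(h)=\frac{\eps h^2}{2b_l}+\frac\eps2\int_{t_l}^{|q|}\frac{dt}{b(t)}.
\]
It also shows that, given $h_{l-1}$, the state $h_l$ is Gaussian with mean $h_{l-1}b_l/b_{l-1}$ and variance $(t_l-t_{l-1})b_l/b_{l-1}$. Finally, $(t_l-t_{l-1})/(b_lb_{l-1})=\int_{t_{l-1}}^{t_l}b(t)^{-2}dt$.
\end{proof}

The \emph{conjugate} of $(q,b)$ is the path $(\gamma_l,s_l)$ with $s_l=\alpha\int_0^{t_l}b(t)^{-2}dt$. For $|q|=1$ and any path $p$ define
\[
\Gamma_\eps(p,q,b)=\frac\eps2\big[b|p|+\alpha I_{-\eps}(q,b)\big]-K(p,q).
\]
The next lemma is the reason that our upper and lower bounds agree.

\begin{lemma}\label{lem:dual}
(a) If $I_\eps(p,c)<\infty$ and $(b-\eps\chi_q(0))(c+\eps\chi_p(0))=\alpha$, then $\Gamma_\eps(p,q,b)\le\frac\eps2[c+\alpha I_\eps(p,c)]$.\\
(b) If $p$ is the conjugate of $(q,b)$, then $\Gamma_\eps(p,q,b)=\eps J_\eps(p)$.
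\end{lemma}
\begin{proof}
Take any $c$ with $I_\eps(p,c)<\infty$, and write $c(s)=c+\eps\chi_p(s)$ and $c_l=c(s_l)$. We integrate along the polygonal line through the points $(s_l,t_l)$, with $\gamma=\gamma_l$ on its $l$th segment. There $db(t)=\eps\gamma\,dt$ and $dc(s)=-\eps\gamma\,ds$. Integration by parts gives
\[
2K(p,q)=\int\gamma\,d(st)=\int\chi_q(t)\,ds+\int\chi_p(s)\,dt=\eps\Big[b|p|-c-\int b(t)\,ds+\int c(s)\,dt\Big].
\]
Put $z=b(t)c(s)/\alpha$, let $z_l$ be its value at $(s_l,t_l)$, and let $\psi_l=z_l-1-\log z_l\ge0$. Then
\begin{align}
2\Gamma_\eps(p,q,b)-\eps[c+\alpha I_\eps(p,c)]
&=\eps\alpha\int(1-z)\Big(\frac{dt}{b(t)}-\frac{ds}{c(s)}\Big)\nonumber\\
&=\alpha\int\frac{1-z}{\gamma}\,d\log z
=-\alpha\sum_{l=1}^r\frac{\psi_l-\psi_{l-1}}{\gamma_l}.\label{eq:id}
\end{align}
In (a) we have $\psi_0=0$, so the right side equals $-\alpha\sum_{l=1}^r\psi_l(1/\gamma_l-1/\gamma_{l+1})\le0$.

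In (b) take $c=\alpha/b$. Since $s_l-s_{l-1}=\alpha(t_l-t_{l-1})/(b_lb_{l-1})$, we get $c_l-c_{l-1}=\alpha/b_l-\alpha/b_{l-1}$. Hence $b_lc_l=\alpha$ for all $l$, so $I_\eps(p,c)$ is finite and (\ref{eq:id}) vanishes. Moreover
\[
\alpha\int\frac{ds}{c(s)^2}=\alpha\sum_l\frac{s_l-s_{l-1}}{c_lc_{l-1}}=\sum_l(t_l-t_{l-1})=1 .
\]
Thus $c$ is a stationary point of the convex function whose infimum defines $J_\eps(p)$.
\end{proof}

\subsection{Two Separable Objectives}
We will split the rows of $G$ into blocks of size $d$ and replace $\|Gx\|$ by a sum over blocks. Put $\kappa=\alpha/d$. From now on $u:\reals^d\to\reals$ is one of
\[
u_-(h)=-h^2/2\quad(d=1),\qquad u_+(h)=\sqrt{(d/\alpha)(1+\|h\|^2)}.
\]
Both are even and have bounded second and third derivatives. For $q\in\Qb$ let $p[q]=(\gamma_l,s_l)$ be given by
\[
s_l=\kappa\,\E_u^l\big[\nabla u(h)^T\nabla u(h')\big].
\]

\begin{lemma}\label{lem:u}
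(a) $s_0=0$ and $0\le s_l-s_{l-1}\le L(t_l-t_{l-1})$, where $L$ depends only on $\alpha,\beta,d$.\\
(b) For $u=u_-$, the path $p[q]$ is the conjugate of $(q,1)$ with $\eps=-$, and $|p[q]|\le\alpha$.\\
(c) For $u=u_+$ we have $|p[q]|\le1$. There is a $b$ for which the conjugate $\hat p=(\gamma_l,\hat s_l)$ of $(q,b)$ with $\eps=+$ has length one, and as $d\to\infty$, uniformly in $q\in\Qb$,
\[
\kappa\R_qu_+=\tfrac12[b+\alpha I_-(q,b)]+o(1),\qquad\max_l|s_l-\hat s_l|=o(1).
\]
\end{lemma}
\begin{proof}
Part (b), and (a) for $u_-$, follow from Lemma \ref{lem:quad}, since then $b(t)\ge1$.

(a) Let $u=u_+$. Differentiating (\ref{eq:rec}) shows that $\nabla u_l(h_l)$ is a martingale under $\E_u$. It starts at $0$ because $u$ is even, and $s_l=\kappa\E_u\|\nabla u_l(h_l)\|^2$. A second differentiation gives
\[
\nabla^2u_{l-1}(h_{l-1})=\E_u[\nabla^2u_l(h_l)\,|\,h_{l-1}]+\gamma_l\,\mathrm{Cov}_u(\nabla u_l(h_l)\,|\,h_{l-1}).
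\]
Iterating, $\|\nabla^2u_l\|\le\sup\|\nabla^2u\|+\beta\sup\|\nabla u\|^2$. All $u_l$ have the Lipschitz constant of $u$, so the density of a step $\sqrt{t_l-t_{l-1}}\,g$ of the chain is at most $e^{L(1+\|g\|)}$ relative to the Gaussian law. Therefore
\[
s_l-s_{l-1}\le\kappa\E_u\|\nabla u_l(h_l)-\nabla u_l(h_{l-1})\|^2\le L(t_l-t_{l-1}).
\]

(c) The first claim holds because $\kappa\|\nabla u_+\|^2\le1$. As $b$ increases from $\chi_q(0)$, the length $\alpha\int_0^1b(t)^{-2}dt$ decreases from $\infty$ to $0$. It equals $1$ at some $b\in[\sqrt\alpha,\sqrt\alpha+\beta]$. Let
\[
f(h)=\frac{bd}{2\alpha}+\frac{1+\|h\|^2}{2b},\qquad\mbox{so that}\qquad f-u_+=\frac1{2b}\Big(\sqrt{1+\|h\|^2}-b\sqrt{d/\alpha}\Big)^2 .
\]
By Lemma \ref{lem:quad}, the endpoint of the chain of $f$ is $N(0,(b^2/\alpha)I)$. Hence $\E_f(f-u_+)\le L_0$, with $L_0$ depending only on $\alpha$ and $\beta$. Lemma \ref{lem:rec}(a) gives $0\le\R_qf-\R_qu_+\le L_0$, which proves the first estimate.

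The same lemma and the chain rule for entropy bound the relative entropy of the law of $(h,h')$ under $\E_u^l$, with respect to its law under $\E_f^l$, by $2\beta L_0$. Under $\E_f^l$ the $d$ coordinate pairs are independent centered Gaussians with variance $b^2/\alpha\ge1$ and correlation $\hat s_l$. So the variable
\[
\kappa\nabla u_+(h)^T\nabla u_+(h')=\frac{h^Th'}{\sqrt{(1+\|h\|^2)(1+\|h'\|^2)}}\in[-1,1]
\]
is within any fixed distance of $\hat s_l$ outside an event of probability $O(1/d)$. By the entropy bound, this event has probability $O(1/\log d)$ under $\E_u^l$. The second estimate follows.
\end{proof}

\section{Two Bounds for the Smoothed Problem}\label{s:bounds}
Let $G_1,G_2,\ldots$ be the $d\times n$ row blocks of $G$. For a finite set $\Sigma\subset S_n$ define
\[
h_a(x)=\frac{G_ax}{\sqrt n},\qquad H_M(x)=\sum_{a\le M}u(h_a(x)),\qquad F(\Sigma,M)=\frac1\beta\E\log\sum_{x\in\Sigma}e^{\beta H_M(x)},
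\]
and let $\sigma^\beta_\Sigma(h)=\beta^{-1}\log\sum_{x\in\Sigma}e^{\beta h^Tx}$. In this section $\beta$ and $d$ are fixed.

The gradient of $H_M(x)$ with respect to $G$ has squared norm at most $L(n+\|G\|^2)$ when $M=O(n)$. By the Gaussian Poincar\'e inequality, $G$ and $Z$ therefore contribute $O(n)$ to the variances required in (F3).

\subsection{The Upper Bound}
We add row blocks one at a time while removing a linear term.

\begin{proposition}\label{prop:up}
Let $\Sigma_n\subset S_n$ be finite, let $M/n\to\kappa$ and let $p\in\Pb$. Then
\[
F(\Sigma_n,M)\le\R_p\sigma^\beta_{\Sigma_n}+n\sup_{q\in\Qb}\{\kappa\R_qu-K(p,q)\}+o(n).
\]
\end{proposition}
\begin{proof}
Let $\eta(\omega)\in\reals^n$ be the field of $p=(\gamma_l,s_l)$, and put
\[
\Phi(j,\theta)=\frac1\beta\E\log\sum_{x,\omega}\pi_\omega\exp\big(\beta H_j(x)+\beta\theta\,x^T\eta(\omega)+Z(x)\big),\qquad\theta_j=\sqrt{1-j/M}.
\]
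Up to $o(n)$, we have $\Phi(M,0)=F(\Sigma_n,M)$, and $\Phi(0,1)=\R_p\sigma^\beta_{\Sigma_n}$ by (F1). Given $G$ and $Z$, the sum over $x$ has the form $e^{\beta f(\eta(\omega))}$ with $f$ Lipschitz. So by (F2) the variable $s_{12}:=s_{\omega^1\wedge\omega^2}$ is distributed as $p(\mathbf v)$. By (F1) the conditional variance of the logarithm is bounded, so (F3) applies to the marginal Gibbs measure of $x$, uniformly in $j$ and $\theta\in[0,1]$.

The function $\Phi(j,\cdot)$ is convex, and integration by parts gives $\partial_\theta\Phi=\theta\beta n\,\E\langle|p|-R_{12}s_{12}\rangle$. Let $\langle\cdot\rangle_j$ be the Gibbs measure at $(j,\theta_{j+1})$. Use the tangent at $\theta_{j+1}$ and the identity $2\theta_{j+1}(\theta_j-\theta_{j+1})=1/M-(\theta_j-\theta_{j+1})^2$. We obtain
\[
\Phi(j+1,\theta_{j+1})-\Phi(j,\theta_j)\le D(j,\vartheta)+Ln(\theta_j-\theta_{j+1})^2,
\]
where
\[
D(j,\vartheta)=\frac1\beta\E\log\big\langle e^{\beta u(h_{j+1}(x))}\big\rangle_j-\frac{\beta n}{2M}\E\big\langle|p|-R_{12}s_{12}\big\rangle_j .
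\]
The error terms sum to $O(\sqrt n)$, and $D$ is bounded by Jensen's inequality. It remains to bound the limit superior of $\kappa$ times the average of $D$ over $j$ and $\vartheta$.

By the selection argument it suffices to do this along a sequence $(j_n,\vartheta_n)$ with $\delta\to0$. Pass to a subsequence on which $D$ converges and the overlap array converges in law, and take $q_i$ as in (F4). The block $G_{j+1}$ is independent of $\langle\cdot\rangle_j$, and the covariance of $h_{j+1}$ is the overlap times $I$. Lemma \ref{lem:cont} and (F1) show that the first term of $D$ tends to $\lim_i\R_{q_i}u$.

Among couplings of two laws, the monotone one maximizes the mean of the product. Hence
\[
\limsup_n\ \beta\,\E\langle R_{12}s_{12}\rangle_j\le\lim_i\int_0^\beta p(v)q_i(v)\,dv .
\]
It follows that $\lim\kappa D\le\lim_i\{\kappa\R_{q_i}u-K(p,q_i)\}$.
\end{proof}

\subsection{The Lower Bound}
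Here we add rows and columns together, in proportion.

\begin{proposition}\label{prop:low}
Let $\Sigma\subset S_{n_0}$ be finite, and let $m_0=\kappa n_0\ge2$ be an integer. Then
\[
\liminf_{N\to\infty}\frac{F(\Sigma^N,Nm_0)}{Nn_0}\ge\inf_{q\in\Qb}\Big\{\frac1{n_0}\R_{p[q]}\sigma^\beta_\Sigma+\kappa\R_qu-K(p[q],q)\Big\}.
\]
\end{proposition}
\begin{proof}
Put $n=Nn_0$, $M=Nm_0$ and $M'=M+m_0$. Let $F_N$ be $F(\Sigma^N,M)$ with $Z$ added in the exponent. Let $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ be the Gibbs measures on $\Sigma^N$ proportional to $e^{\beta H_M+Z}$ and $e^{\beta H_{M'}+Z}$. Define
\[
S(x,x')=\frac1n\sum_{a\le M'}\nabla u(h_a(x))^T\nabla u(h_a(x')),\qquad U(x)=\frac1n\sum_{a\le M'}\tilde u(h_a(x)),
\]
where $\tilde u(h)=\mathrm{tr}\,\nabla^2u(h)-h^T\nabla u(h)$. Both are bounded in absolute value by $L(1+\|G\|^2/n)$, a variable whose exponential moments are all eventually bounded. Write $S_{ij}=S(x^i,x^j)$. Integration by parts in $G$ gives
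\begin{equation}\label{eq:ibp}
\E\langle U\rangle'=-\beta\,\E\langle S_{11}-R_{12}S_{12}\rangle'.
\end{equation}

\emph{Step 1: adding columns.} At a point $(x,\xi)\in\Sigma^N\times\Sigma$, the argument of $u$ in block $a$ is
\[
\sqrt{\frac n{n+n_0}}\,h_a(x)+\frac{G'_a\xi}{\sqrt{n+n_0}},
\]
with new independent Gaussian matrices $G'_a$. Let $\eta(x)=n^{-1/2}\sum_{a\le M'}(G'_a)^T\nabla u(h_a(x))$. Given $G$, this is a centered Gaussian field with covariance $S(x,x')I$. Taylor's formula gives
\[
H_{M'}(x,\xi)=H_{M'}(x)+\xi^T\eta(x)+\frac{n_0}2U(x)+\mathcal E(x,\xi).
\]
The error contains the sum $\frac1{2n}\sum_a[(G'_a\xi)^T\nabla^2u\,(G'_a\xi)-n_0\,\mathrm{tr}\,\nabla^2u]$, whose terms are independent and centered given $G$. Its other terms are $O(n^{-1/2})$ in $L^2$, because the second and third derivatives of $u$ are bounded and $\sum_a\|h_a(x)\|^2\le\|G\|^2$. Since $\langle\cdot\rangle'$ does not involve the $G'_a$, we get $\E\langle\max_\xi\mathcal E^2\rangle'=O(1/n)$.

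The covariances of the perturbations $Z(x,\xi)$ and $Z(x)$ differ by $O(n^{-1/4})$ uniformly. By Gaussian interpolation, one can be replaced by the other at a cost of $o(1)$. Put
\[
w(x)=e^{\beta(H_{M'}(x)-H_M(x))},\qquad w'(x)=\exp\beta\Big(\sigma_\Sigma^\beta(\eta(x))+\frac{n_0}2U(x)\Big).
\]
All moments of $w'$ and $1/w'$ under $\E\langle\cdot\rangle'$ are eventually bounded. By Jensen's inequality, the term $\mathcal E$ lowers $F_{N+1}$ by at most $\E[\langle w'\max_\xi|\mathcal E|\rangle'/\langle w'\rangle']$, which is $o(1)$ by H\"older's inequality. Thus, uniformly in $\vartheta$,
\[
F_{N+1}-F_N\ge D_N(\vartheta)-o(1),\qquad D_N=\frac1\beta\E\log\langle w\rangle+\frac1\beta\E\log\langle w'\rangle' .
\]
The function $D_N$ is bounded. By telescoping, the left side of the proposition is at least $n_0^{-1}\liminf_N\E_\vartheta D_N$.

Apply (F3) and the selection argument to the sum of the errors $\delta$ of the two measures. It then suffices to compute $\lim D_N(\vartheta_N)$ along a subsequence on which both errors tend to zero and both overlap arrays converge in law. Take $q_i$ as in (F4) for the measure $\langle\cdot\rangle$.

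\emph{Step 2: adding rows.} The last $m_0$ blocks are independent of $\langle\cdot\rangle$. By Lemma \ref{lem:cont} and (F1),
\begin{equation}\label{eq:rows}
\frac1\beta\E\log\langle w\rangle\to m_0\lim_i\R_{q_i}u .
\end{equation}
Let $\phi(h,h',t)$ be continuous and of polynomial growth, and put $\phi_a=\phi(h_a(x^1),h_a(x^2),R_{12})$. We claim that
\begin{equation}\label{eq:two}
\lim_N\E\Big\langle\Big(\frac1{M'}\sum_{a\le M'}\phi_a\Big)^2\Big\rangle'=\lim_i\E\Big[\big(\E_u^{\,l}\phi(h,h',t_l)\big)^2\Big],
\end{equation}
where on the right the path is $q_i$ and $l$ has the law of $\omega^1\wedge\omega^2$.

The measure $\langle\cdot\rangle'$ is $\langle\cdot\rangle$ reweighted by $w$, so Lemma \ref{lem:cont} applies with $Y=\sum_{M<a\le M'}\|h_a(x)\|$. The $M'$ blocks are exchangeable under $\E\langle\cdot\rangle'$. With the moment bounds of that lemma, this shows that the expectation on the left is $\E\langle\phi_{M+1}\phi_{M+2}\rangle'+O(1/n)$. By the same lemma, its limit is that of the corresponding quantity for the cascade of $q_i$ with $m_0$ independent fields. By (F2) these fields remain independent after reweighting, given $\omega^1\wedge\omega^2=l$. This proves (\ref{eq:two}).

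\emph{Step 3: identifying $S$ and $U$.} Take $\phi$ depending only on $t$ in (\ref{eq:two}). This shows that $R_{12}$ has the same limit law under both measures. By (F4), so does the whole overlap array.

Let $P_i$ be the piecewise linear function on $[0,1]$ that maps the values $t_l$ of $q_i$ to the values $s_l$ of $p[q_i]$. By Lemma \ref{lem:u}(a), after passing to a subsequence in $i$, the $P_i$ converge uniformly to a continuous function $P$, which we extend by zero to $[-1,0]$. We may also assume that the numbers $\kappa\E_u\tilde u(h_r)$, which are bounded by Lemma \ref{lem:cont} and (F2), converge to some $U_*$. Apply (\ref{eq:two}) to
\[
\kappa\nabla u(h)^T\nabla u(h')-P(t),\qquad\kappa\|\nabla u(h)\|^2-P(1),\qquad\kappa\tilde u(h)-U_* .
\]
In each case the right side is zero. Hence $S_{12}-P(R_{12})$, $S_{11}-P(1)$ and $U-U_*$ tend to zero in $L^2$ under $\E\langle\cdot\rangle'$. By (\ref{eq:ibp}), $U_*=-2\lim_iK(p[q_i],q_i)$.

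The array $(S_{jj'})$, including its diagonal, now has the same limit law as the covariance arrays of the fields of $p[q_i]$. Lemma \ref{lem:cont} and (F1) give
\[
\frac1\beta\E\log\langle w'\rangle'\to\lim_i\big\{\R_{p[q_i]}\sigma^\beta_\Sigma-n_0K(p[q_i],q_i)\big\}.
\]
Adding (\ref{eq:rows}) and dividing by $n_0$ completes the proof.
\end{proof}

\section{Sparse PCA via Linear Maximization}\label{s:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\noindent\textbf{Reductions}\\
The variables $X_n^\pm$ are $n^{-1/2}$-Lipschitz in $G$. It therefore suffices to find the limits of $\E X_n^+$ and $\E(X_n^-)^2$.

Both $V_\pm$ are continuous in $\alpha>0$. Indeed, $V_+$ is finite and concave in $\alpha$. For $|p|=1$, the function $J_-(p)-\chi_p(0)/2$ is concave in $\alpha$ with values in $[0,\sqrt\alpha]$, so it is locally Lipschitz uniformly in $p$. Also $W(p)\ge\chi_p(0)/2$, as one sees by replacing $C_n$ by one of its points. So $V_-$ is finite and continuous.

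Since $X_n^\pm$ are nondecreasing in $m$, we may take $\alpha$ rational and use any convenient $m=\alpha n+O(1)$ in each estimate. We take $m=Md$.

Let $\Sigma_n\subseteq C_n$ be a $\beta^{-2}\sqrt n$-net with at most $(3\beta^2)^n$ points. Below, $o_\beta(1)$ tends to zero as $\beta\to\infty$, uniformly in $d$. Replacing $C_n$ by $\Sigma_n$ changes $n^{-1}\E\max H_M$ by $o_\beta(1)$, and $\sigma^\beta_{\Sigma_n}\le\sigma_{C_n}+n\,o_\beta(1)$. So Proposition \ref{prop:up} gives, for $p\in\Pb$,
\begin{equation}\label{eq:U}
\limsup_n\frac1n\E\max_{C_n}H_M\le W(p)+\sup_{q\in\Qb}\{\kappa\R_qu-K(p,q)\}+o_\beta(1).
\end{equation}

For the other direction, fix a large $n_0$ with $\kappa n_0$ an integer. Write $n=Nn_0+n_1$ with $n_0\le n_1<2n_0$, and take $M=N\kappa n_0$. Then $C_n$ contains $\Sigma_{n_0}^N\times\{x'\}$ for any $x'\in C_{n_1}$, and the last $n_1$ coordinates change $\E\max H_M$ by $o(n)$. Proposition \ref{prop:low} therefore bounds $n^{-1}\E\max_{C_n}H_M$ from below, up to $\beta^{-1}\log(3\beta^2)$. The net property gives
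\[
\sigma_{C_{n_0}}(h)\le(1-\beta^{-2})\,\sigma^\beta_{\Sigma_{n_0}}(h)+\beta^{-2}\cdot2\sqrt{n_0}\,\|h\| .
\]
By convexity of $\R_p$ and Lemma \ref{lem:rec}(b), it follows that $\R_p\sigma^\beta_{\Sigma_{n_0}}\ge\R_p\sigma_{C_{n_0}}-n_0\,o_\beta(1)$ for all $p\in\Pb$ with $|p|\le\max(1,\alpha)$. Let $n_0\to\infty$ and use Lemma \ref{lem:rec}(d). We obtain
\begin{equation}\label{eq:L}
\liminf_n\frac1n\E\max_{C_n}H_M\ge\inf_{q\in\Qb}\{W(p[q])+\kappa\R_qu-K(p[q],q)\}-o_\beta(1).
\end{equation}

\medskip\noindent\textbf{The Minimum}\\
Take $u=u_-$, so that $n^{-1}\max_{C_n}H_M=-(X_n^-)^2/2$. By Lemma \ref{lem:quad},
\[
\kappa\R_qu-K(p,q)=\Gamma_-(p,q,1)+|p|/2 .
\]
Lemma \ref{lem:dual}(a), with $c=\chi_p(0)+\alpha/(1+\chi_q(0))$, shows that this is at most $|p|/2-J_-(p)$. By Lemmas \ref{lem:u}(b) and \ref{lem:dual}(b), equality holds when $p=p[q]$. Letting $\beta\to\infty$ in (\ref{eq:U}) and (\ref{eq:L}) gives
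\[
-\frac12\lim_n\E(X_n^-)^2=\inf_p\{W(p)-J_-(p)+|p|/2\},
\]
where $p$ runs over paths of all lengths. Replacing $(\gamma_l,s_l)$ by $(\gamma_l/\theta,\theta^2s_l)$ multiplies $W$ and $J_-$ by $\theta$, and the length by $\theta^2$. So the infimum equals
\[
\inf_{|p|=1}\ \inf_{\theta>0}\big\{\theta^2/2-\theta(J_-(p)-W(p))\big\}=-V_-^2/2 .
\]

\medskip\noindent\textbf{The Maximum}\\
Take $u=u_+$. We first compare $H_M$ with the norm. By the Cauchy--Schwarz inequality,
\[
H_M(x)\le\sqrt{m/(\alpha n)}\,\|Gx\|+m/\sqrt{\alpha d}.
\]
Conversely, choose a maximizer $x^*$ of $\|Gx\|$ as a measurable function of $G^TG$. By rotation invariance, the direction of $Gx^*$ is uniform and independent of its length. A block of $d$ coordinates of a uniform unit vector in $\reals^m$ has mean norm at least $\sqrt{(d-1)/m}$. Hence
\[
\E H_M(x^*)\ge\sqrt{m/(\alpha n)}\,\sqrt{1-1/d}\ \E\|Gx^*\| .
\]
Thus $n^{-1}\E\max_{C_n}H_M=\E X_n^++O(d^{-1/2})+o(1)$.

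Fix $p$ with $|p|=1$ and $c>0$. For $q\in\Qb$ put $b=\chi_q(0)+\alpha/(c+\chi_p(0))$. We have $u_+(h)\le\sqrt{d/\alpha}+bd/(2\alpha)+\|h\|^2/(2b)$. By Lemmas \ref{lem:quad} and \ref{lem:dual}(a),
\[
\kappa\R_qu-K(p,q)\le\Gamma_+(p,q,b)+\sqrt{\alpha/d}\le\tfrac12[c+\alpha I_+(p,c)]+\sqrt{\alpha/d}.
\]
Insert this in (\ref{eq:U}), let $d,\beta\to\infty$, and optimize over $c$ and $p$. This gives $\limsup\E X_n^+\le V_+$.

For the lower bound fix $\beta$, and take $b$ and $\hat p$ from Lemma \ref{lem:u}(c). By that lemma and Lemma \ref{lem:rec}(d), as $d\to\infty$ the expression in braces in (\ref{eq:L}) is within $o(1)$, uniformly in $q$, of
\[
W(\hat p)+\Gamma_+(\hat p,q,b)=W(\hat p)+J_+(\hat p)\ge V_+ .
\]
The equality is Lemma \ref{lem:dual}(b). Letting $d\to\infty$ and then $\beta\to\infty$ gives $\liminf\E X_n^+\ge V_+$.~\rule[-1pt]{6pt}{6pt}

\subsection{Proof of Theorem \ref{thm:sparse}}
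Deleting the $o(n)$ smallest of the $k$ entries of a $k$-sparse unit vector moves it by $o(1)$. So we may take $k=\lfloor\rho n\rfloor$. Since $\Lambda_k^\pm=(n/m)(X_n^\pm)^2$, it remains to compute $W$. As observed in \cite[Section 4]{LT}, the linear problem has value $\sigma_{C_n}(h)=\sqrt n\,\|T_k(h)\|$.

Let $f(h)=(h^2/(2b)-\nu)_+$, and let $\Psi(b,\nu)$ be the expression in braces in (\ref{eq:W}). For $x\in C_n$,
\[
h^Tx\le\frac{bn}2+\nu\rho n+\sum_{i:\,x_i\ne0}\Big(h_ix_i-\frac b2x_i^2-\nu\Big)\le\frac{bn}2+\nu\rho n+\sum_{i=1}^nf(h_i).
\]
Hence $W(p)\le\Psi(b,\nu)$.

We have $\Psi\ge b/2+\rho\nu$, and $\Psi\ge\frac12I_-(p,b)-\nu$ by Lemma \ref{lem:quad}. Since $I_-(p,b)\to\infty$ as $b\downarrow\chi_p(0)$, the minimum of $\Psi$ is attained. The endpoint $h$ of the chain of $f$ has a density with Gaussian tails, locally uniformly in $(b,\nu)$. Differentiating (\ref{eq:rec}) under the integral sign gives
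\[
\partial_\nu\Psi=\rho-\E_f\mathbf 1_{\{h^2>2b\nu\}},\qquad
\partial_b\Psi=\frac12-\frac1{2b^2}\E_f\big[h^2\mathbf 1_{\{h^2>2b\nu\}}\big].
\]
The first derivative is negative at $\nu=0$, so both vanish at the minimizer. There the event $\{h^2>2b\nu\}$ has probability $\rho$, its contribution to the second moment is $b^2$, and $\E_ff=b/2-\rho\nu$.

For a vector of $n$ independent copies of this endpoint, the law of large numbers gives $\sigma_{C_n}/n\to b$. Apply Lemma \ref{lem:rec}(a) to the functions $\sum_if(h_i)$ and $\sigma_{C_n}$. By Fatou's lemma,
\[
W(p)\ge\R_pf+b-(b/2-\rho\nu)=\Psi(b,\nu).
\]
This proves (\ref{eq:W}).

To obtain (\ref{eq:lam}), insert (\ref{eq:W}) in $V_+$ and replace $\gamma_l$, $c$, $\nu$ by $b\gamma_l$, $bc$, $s/(2b)$. The objective becomes $b(1+c)/2+Q/(2b)$, where $Q$ is the expression in braces in (\ref{eq:lam}). The constraint becomes $\chi_p(0)<1$. The minimum over $b>0$ is $\sqrt{(1+c)Q}$.~\rule[-1pt]{6pt}{6pt}

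\subsection{Proof of Corollary \ref{cor:gap}}
By (\ref{eq:lam}), $\lambda_+(\alpha,\cdot)$ is an infimum of nondecreasing affine functions. So it is concave and has a supergradient $s\ge0$ at $\rho$. We have $\Pi(s)=\max_{0\le j\le n}(\Lambda_j^+-sj/n)$, with $\Lambda_0^+=0$. The identity $\Lambda_j^+=\max_{\|z\|=1}\|T_j(B^Tz)\|^2$ shows that $\Lambda_j^+$ is nondecreasing in $j$ and that $\Lambda_n^+\le(n/j)\Lambda_j^+$. Applying Theorem \ref{thm:sparse} on a fine grid in $(0,1)$ therefore gives, in probability,
\[
\Pi(s)\le\sup_{0<\rho'<1}\{\lambda_+(\alpha,\rho')-s\rho'\}+o(1)=\lambda_+(\alpha,\rho)-s\rho+o(1).
\]
The reverse inequality $\Pi(s')+s'k/n\ge\Lambda_k^+$ holds for every $s'\ge0$.~\rule[-1pt]{6pt}{6pt}

\section{Concluding Remarks}\label{s:end}
Formula (\ref{eq:lam}) gives the asymptotic optimum against which sparse PCA algorithms can be measured on Gaussian data. We have not determined how many steps an optimal path needs, or when an efficient algorithm reaches this value. Theorem \ref{thm:main} uses only admissibility, and we close with three other problems to which it applies.

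\medskip\noindent\textbf{$l_1$-Constrained and Nonnegative PCA}\\
The families $\{x\in S_n:\|x\|_1\le\sqrt\rho\,n\}$ and $\{x\in S_n:\|x\|_0\le\rho n,\ x\ge0\}$ are admissible. Theorem \ref{thm:main} thus gives the limiting optimal values of $l_1$-constrained PCA and of sparse nonnegative PCA, both discussed in \cite{LT}.

\medskip\noindent\textbf{Sign Vectors}\\
For $C_n=\{-1,1\}^n$ we have $W(p)=\R_p[\,|h|\,]$. The numbers $V_\pm$ then describe the ground states of the positive and negative Hopfield models with Gaussian patterns.

\medskip\noindent\textbf{Uniform Recovery by $l_1$ Minimization}\\
Minimizing $\|x\|_1$ subject to $Gx=Gx^0$ recovers every $k$-sparse vector $x^0$ if and only if $\ker G$ avoids
\[
C_n=\{x\in S_n:\|T_k(x)\|_1\ge\tfrac12\|x\|_1\};
\]
see \cite[Chapter 4]{FR}. For $k=\lfloor\rho n\rfloor$ this family is admissible. Let $V_-(\rho)$ be its value in Theorem \ref{thm:main}; it is nonincreasing in $\rho$. Donoho \cite{Do} gave a lower bound on the largest recoverable sparsity. The exact threshold is as follows.

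\begin{corollary}
Let $m/n\to\alpha\in(0,1)$, let $k/n\to\rho'\in(0,1)$, and put $\rho_*=\sup\{\rho:V_-(\rho)>0\}$. The probability that $l_1$ minimization recovers all $k$-sparse vectors tends to $1$ if $\rho'<\rho_*$, and to $0$ if $\rho'>\rho_*$.
\end{corollary}
\begin{proof}
Choose $\rho$ strictly between $\rho'$ and $\rho_*$, and let $C_n$ correspond to $\rho$. All statements below hold with probability tending to one. If $\rho'<\rho_*$, then $X_n^->0$ and recovery follows.

If $\rho'>\rho_*$, then $V_-(\rho)=0$, so some $x\in C_n$ has $\|Gx\|=o(n)$. The nonzero singular values of $G$ are of order $\sqrt n$. Hence the projection $y$ of $x$ onto $\ker G$ satisfies $\|x-y\|=o(\sqrt n)$. By Gordon's escape theorem \cite{Go}, all vectors in $\ker G$ satisfy $\|y\|_1\ge\sqrt n\,\|y\|/L$. So $\|x-y\|_1=o(\|y\|_1)$, and the entries of $y$ outside the $\lfloor\rho n\rfloor$ largest carry at most a fraction $\frac12+o(1)$ of $\|y\|_1$. Those outside the $k$ largest then carry at most $\frac{1-\rho'}{1-\rho}(\frac12+o(1))<\frac12$ of it, and recovery fails.
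\end{proof}

\end{document}
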